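# Consistency constraints can prevent convergence of data-driven distributed MPC under arbitrarily weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the guarantees for the non-iterative data-driven distributed model predictive control (MPC) scheme of Köhler et al. (2022) can be improved. Let $L$ be the horizon and $\Omega$ a common consistency margin. For strictly proper subsystems, we prove the deviation bound conjectured in that work. With linear terminal controllers and small $\Omega$, this gives an ultimate bound $e^{O(L)}\sqrt\Omega$. With direct feedthrough, the closed loop can diverge. We then construct four scalar subsystems with arbitrarily weak coupling $g$ whose outputs, from a suitable initialisation, stay above $g2^{L-2}\sqrt\Omega$ for all small $\Omega>0$ once $gL$ exceeds a constant. The same loop converges exponentially if $\Omega=0$ or if the consistency constraints are deleted. For the scalar class containing this example, we prove a matching convergence result: the admissible coupling is of order exactly $1/L$.

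*Keywords:* Data-based control, predictive control, distributed control, consistency constraints, lower bounds.

## 1. Introduction

In non-iterative distributed MPC, every subsystem optimises against the plans that its neighbours announced one step earlier. Consistency constraints limit how much these plans may be revised. Dunbar (2007) used them in a dual-mode scheme for weakly coupled continuous-time systems. Köhler et al. (2022) carried the idea over to linear systems known only through input-output data. They proved recursive feasibility and practical stability under a bound on the propagation of revisions, which they conjectured but did not prove.

Convergence is known for several related designs. Farina and Scattolini (2012) never revise an announced reference, Lucia et al. (2015) exchange nested sets, and Wiltz et al. (2021) revise references but assume decoupled dynamics. Recently, Noroozi and Sharifi (2026) obtained practical stability for coupled dynamics, and convergence provided that a mismatch bound tends to zero. On the negative side, non-cooperative MPC can be unstable when the interaction is strong (Rawlings et al., 2020, Ch. 6). These results do not say whether an offset actually occurs under weak coupling, and we know of no earlier lower bound on it.

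In this paper, we prove three results for the scheme of Köhler et al. (2022).

1. For strictly proper subsystems, the conjectured bound follows from the remaining assumptions. With feedthrough, it does not.
2. The consistency constraints themselves can create an offset that is exponential in $L$, however weak the coupling is. This uses a particular feasible initial plan. Coupling and margin can both tend to zero while the offset stays above a constant.
3. For a class of unstable scalar subsystems with fixed weights and small $\Omega$, convergence is guaranteed up to a coupling of order $1/L$, independently of the network size. This order is optimal.

## 2. Preliminaries

The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, and $\mathbf 1$ is the vector of ones. We write $\|x\|_P^2=x^\top Px$. Inequalities, $|x|$ and $x_+=\max(x,0)$ are understood entrywise. Omitting the subsystem index means stacking over all subsystems. Throughout, $L\ge2$ and $N=L-1$.

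A sequence is persistently exciting of order $K$ if its Hankel matrix of depth $K$ has full row rank. We use the Fundamental Lemma (Willems et al., 2005): if the input of a controllable linear system of order $n$ is persistently exciting of order $K+n$, then the columns of the input-output Hankel matrix of depth $K$ span its trajectories of length $K$.

## 3. Data-driven distributed MPC

We recall the scheme of Köhler et al. (2022), with a common margin $\Omega\ge0$.

### 3.1 Distributed system representation

For $i\in\mathbb I_{[1,M]}$, consider

$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad y^i_t=C_{ii}x^i_t+D_{ii}u^i_t,$$

with $x_t^i\in\mathbb R^n$, $u_t^i\in\mathcal U_i$ and $i\notin\mathcal N_i$. The neighbours' outputs are collected in $y^{-i}$. The extended state $\xi^i_t$ consists of the last $n$ values of $u^i,y^{-i},y^i$ and satisfies

$$\xi^{i,+}=\tilde A_i\xi^i+\tilde B_iu^i+\tilde B_{-i}y^{-i},\qquad y^i=\tilde C_i\xi^i+D_{ii}u^i.$$

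**Assumption 1.** The network is observable. Each subsystem is controllable from $(u^i,y^{-i})$, and the recorded $(u^i,y^{-i})$ is persistently exciting of order $L+2n+1$.

Data-based predictions then coincide with those of the local model, so we work with the latter. In our examples, $(u^i,y^{-i})$ can be prescribed freely for any single $i$. Hence, sufficiently long generic data satisfy Assumption 1 for all $i$ at once.

### 3.2 Terminal ingredients

Let $Q_i,R_i,P_i\succ0$ and $\mathcal X_i(\epsilon)=\{\xi^i\mid\|\xi^i\|_{P_i}^2\le\epsilon\}$.

**Assumption 2.** There are $\epsilon_i,\eta_i,\mu_i>0$, $\theta_i\in(0,1)$ and controllers $\kappa_i$ with the following property. If $\xi^j\in\mathcal X_j(\epsilon_j)$ and $u^j=\kappa_j(\xi^j)$ for all $j$, then $u^i\in\mathcal U_i$, $\xi^{i,+}\in\mathcal X_i(\theta_i\epsilon_i)$ and

$$\|\xi^{i,+}\|_{P_i}^2-\|\xi^i\|_{P_i}^2\le-\eta_i\|\xi^i\|^2-\|y^i\|_{Q_i}^2-\|u^i\|_{R_i}^2+\mu_i.$$

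We set $\theta=\max_i\theta_i$.

### 3.3 Distributed MPC scheme

The plan $(u^i_k(t),y^i_k(t))$ made at time $t$ refers to time $t+k$. It starts from the measured local past and uses $y^{-i}_{k+1}(t-1)$ as the neighbours' output at time $t+k$. Its extended states are $\xi^i_k(t)$.

The *candidate* has inputs $\hat u^i_k(t)=u^i_{k+1}(t-1)$ for $k<N$ and $\hat u^i_N(t)=\kappa_i(\hat\xi^i_N(t))$, and predicted outputs $\hat y^i_k(t)$. Define the input revision, the output revision and the candidate's deviation by

$$\begin{aligned}v_k(t)&=u_k(t)-u_{k+1}(t-1),\\ d_k(t)&=y_k(t)-y_{k+1}(t-1),\\ e_k(t)&=\hat y_k(t)-y_{k+1}(t-1).\end{aligned}$$

Subsystem $i$ minimises $\sum_{k=0}^N(\|y^i_k\|_{Q_i}^2+\|u^i_k\|_{R_i}^2)+\|\xi^i_L\|_{P_i}^2$ subject to

$$u^i_k\in\mathcal U_i,\qquad\xi^i_L\in\mathcal X_i(\theta_i\epsilon_i),\tag{1}$$

and the consistency constraints

$$\|v^i_k\|^2\le\|\hat u^i_k(t)-u^i_{k+1}(t-1)\|^2+\Omega,\qquad\|d^i_k\|^2\le\|e^i_k\|^2+\Omega,\tag{2}$$

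for $k\in\mathbb I_{[0,N]}$. It applies $u^i_0(t)$, appends $u^i_L(t)=\kappa_i(\xi^i_L(t))$ and the resulting $y^i_L(t)$, and sends its outputs. Note that $\|v^i_k\|\le\sqrt\Omega$ for $k<N$.

**Assumption 3.** An initial plan is given, that is, a network trajectory that continues the measured past and satisfies (1).

The initial plan serves both as the candidate at $t=0$ and as $(u_{k+1},y_{k+1})(-1)$. Thus $e(0)=0$, and we set $d(-1)=0$.

Let $(\bar u_\tau,\bar y_\tau)$ be the first value announced for time $\tau$. It belongs to the initial plan if $\tau\le N$, and equals $(u_L,y_L)(\tau-L)$ otherwise. Telescoping gives, for $k\in\mathbb I_{[0,N]}$,

$$(u_k,y_k)(t)=(\bar u_{t+k},\bar y_{t+k})+\sum_{j=0}^{\min(t,N-k)}(v_{k+j},d_{k+j})(t-j).\tag{3}$$

## 4. Closed-loop guarantees

The conjectured deviation bound (Köhler et al., 2022, Sec. 4.1) states that $e_k(t+1)$, $k<N$, and $\hat\xi^i_N(t+1)-\xi^i_L(t)$ are bounded by class-$\mathcal K$ functions of $\Omega$, uniformly in $t$. Its continuous-time precursor is Lemma 3 of Dunbar (2007).

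### 4.1 Recursive feasibility

Let $G_m$ have blocks $C_{ii}A_{ii}^{m-1}B_{ij}$ for $j\in\mathcal N_i$ and zero blocks otherwise. Let $H_m=\mathrm{diag}_i(C_{ii}A_{ii}^{m-1}B_{ii})$. The terminal ingredients already contain the only coupling condition that we need.

**Lemma 1.** *If Assumption 2 holds and all $D_{ii}=0$, then $\sum_{j\ge0}\|G_1^j\|<\infty$.*

*Proof.* Let $\mathcal Y=\prod_i\tilde C_i\mathcal X_i(\epsilon_i)$ and $y\in\mathcal Y$. Apply Assumption 2 with $\xi^i=0$, once to $y^{-i}$ and once to $-y^{-i}$. Half the difference of the two successors is $\tilde B_{-i}y^{-i}$. By symmetry and convexity, it lies in $\sqrt\theta\,\mathcal X_i(\epsilon_i)$.

Since $\tilde C_i\tilde B_{-i}y^{-i}=(G_1y)^i$, we obtain $G_1\mathcal Y\subseteq\sqrt\theta\,\mathcal Y$. The set $\mathcal Y$ is bounded and its span contains the range of $G_1$. Hence $\|G_1^j\|=O(\theta^{j/2})$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and all $D_{ii}=0$. There is $\Lambda>1$, independent of $L$, $\Omega$ and the initial plan, such that feasibility up to time $t$ implies*

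$$\|d_k(t)\|,\quad\|e_k(t+1)\|,\quad\|\hat\xi^i_N(t+1)-\xi^i_L(t)\|_{P_i}\ \le\ \Lambda^L\sqrt\Omega\tag{4}$$

*for all $k\le N$. If $\Lambda^L\sqrt\Omega\le\min_i(1-\sqrt{\theta_i})\sqrt{\epsilon_i}$, the scheme is feasible for all $t$.*

*Proof.* Since there is no feedthrough, induction on $t$ shows that $y_k(t)$ is the true output $y_{t+k}$ for $k\le1$. Thus $d_k=e_k=0$ for $k\le0$. For $k\ge1$, linearity gives

$$e_k(t)=\sum_{j=1}^kG_{k+1-j}d_j(t-1),\qquad d_k(t)=e_k(t)+\sum_{j=0}^{k-1}H_{k-j}v_j(t).$$

Let $m_k$ be the maximum of $\|d_k\|$ up to time $t$. Choose $\chi\ge2$ with $\|G_j\|,\|H_j\|\le\chi^j$. The coefficient of $d_k(t-1)$ in $d_k(t)$ is $G_1$. By Lemma 1, there is therefore a constant $c$ with

$$m_k\le c\Big(\chi^k\sqrt\Omega+\sum_{j=1}^{k-1}\chi^{k-j}m_j\Big).$$

It follows that $m_k\le(1+c)^k\chi^k\sqrt\Omega$, which also bounds $e_k(t+1)$. The nonzero entries of $\hat\xi^i_N(t+1)-\xi^i_L(t)$ are entries of $d^{-i}(t)$ and $e^i(t+1)$. This proves (4).

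Feasibility follows as in Köhler et al. (2022). By (4), $\hat\xi^i_N(t+1)\in\mathcal X_i(\epsilon_i)$. Assumption 2, applied to this state and to $\xi_L^j(t)$ for $j\ne i$, shows that the candidate satisfies (1). It always satisfies (2). ∎

### 4.2 Practical stability

The next bound has no term in $\mu_i$ and needs no upper bound on the value function. Both occur in the stability theorem of Köhler et al. (2022).

**Theorem 3.** *Under all conditions of Theorem 2, let the $\kappa_i$ be linear. There is $\bar\Lambda$, independent of $L$, $\Omega$ and the initial plan, such that*

$$\limsup_{t\to\infty}\ \max_{k\in\mathbb I_{[0,L]}}\|(u_k,y_k)(t)\|\le\bar\Lambda^L\sqrt\Omega.$$

*In particular, this bounds the closed-loop inputs and outputs.*

*Proof.* By (2), (4) and linearity of $\kappa_i$, all revisions, including $v_N$, are at most $e^{O(L)}\sqrt\Omega$. Let $F$ be the global extended-state matrix under the terminal controllers. By Assumption 2, it contracts the norm $\max_i\|\xi^i\|_{P_i}/\sqrt{\epsilon_i}$ by the factor $\sqrt\theta$.

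The nonzero entries of $\xi_L(t+1)-F\xi_L(t)$ are entries of $v(t+1)$, $d(t+1)$ and $d(t)$. Hence $\limsup_t\|\xi_L(t)\|\le e^{O(L)}\sqrt\Omega$. The same follows for $(u_L,y_L)(t)$, and (3) completes the proof. ∎

### 4.3 Direct feedthrough

Strict properness cannot simply be dropped.

**Proposition 4.** *There are two subsystems with feedthrough, satisfying Assumptions 1 and 2, with the following property. For every $L\ge2$ and $\Omega\in(0,1/4]$, some initial plan of size $O(\sqrt\Omega)$ leads to a closed loop that is always feasible and satisfies $y^i_t\ge2^t\sqrt\Omega$. The deviation bound fails along it.*

*Proof.* Take $x^i_{t+1}=3y^{-i}_t$ and $y^i_t=x^i_t+u^i_t$, with $Q_i=1$, $R_i=1/3$ and $\mathcal U_i=[-2,2]$. Write $\xi^i=(u^i_-,y^{-i}_-,y^i_-)$. The controllers $\kappa_i=-3y^{-i}_-$ give $y=0$ and $\xi^{i,+}=(-3y_-^{-i},0,0)$. Thus Assumption 2 holds with $P_i=\mathrm{diag}(1,20,1)$, $\epsilon_i=\eta_i=1$ and $\theta_i=0.95$.

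Let $y^i_{-1}=\frac43\sqrt\Omega$. The initial plan has first input $-4\sqrt\Omega$, and all its other entries are zero. Since $y^i_k(t)=u^i_k(t)+3y^{-i}_k(t-1)$, the local problem separates over $k$. By induction, all entries with $k\ge1$ are zero for $t\ge0$, and the candidate is always feasible.

At $t=0$, the unconstrained minimiser $u_0^i=-3\sqrt\Omega$, $y_0^i=\sqrt\Omega$ is feasible. For $t\ge1$, (2) forces $|u^i_t|\le\sqrt\Omega$. Hence $y^i_t\ge3y^{-i}_{t-1}-\sqrt\Omega\ge2^t\sqrt\Omega$, and $e^i_0(t+1)=3y^{-i}_t$ is unbounded. ∎

## 5. A sharp example with weak coupling

### 5.1 System class and main result

Consider the strictly proper scalar subsystems

$$y_{t+1}=2y_t+u_t+\Gamma y_t,\qquad\Gamma_{ii}=0,\tag{5}$$

with coupling strength $\gamma=\max(\|\Gamma\|_1,\|\Gamma\|_\infty)\in(0,\frac1{10}]$. We fix $Q_i=1$, $R_i=r=10^{-3}$, $\mathcal U_i=[-2,2]$, $\epsilon_i=1$ and any $\theta_i\in[\frac12,1)$. With $x^i=\tilde C_i\xi^i$, let

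$$\kappa_i=-\tfrac32x^i,\qquad\|\xi^i\|_{P_i}^2=2(x^i)^2+r\Big((u_-^i)^2+(y_-^i)^2+\sum_j|\Gamma_{ij}|(y_-^j)^2\Big).$$

In the terminal sets, $(x^j)^2\le\frac12$ and $x^+=(\frac12I+\Gamma)x$. Therefore $|\kappa_i|\le2$ and $\|\xi^{i,+}\|_{P_i}^2\le(\frac12+\gamma)^2+2r\le\frac12$. Moreover, $2(x^{i,+})^2\le\frac34(x^i)^2+3\gamma^2$, so

$$\|\xi^{i,+}\|_{P_i}^2+(x^i)^2+r\kappa_i^2\le2(x^i)^2+\gamma.$$

Thus Assumption 2 holds with $\mu_i=\gamma$ and some $\eta_i>0$.

The lower bound uses

$$W=\begin{bmatrix}0&1&3&-3\\3&0&2&-3\\4&-4&0&1\\6&-4&0&0\end{bmatrix},\qquad a=\begin{bmatrix}1\\2\\1\\2\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\2\\2\end{bmatrix},$$

which satisfy

$$W\mathbf1=a,\qquad Wa=-b,\qquad Wb=b.\tag{6}$$

By (6), $W$ has the eigenvalue $1$ and a Jordan chain $\mathbf 1+b,\ a+b$ at $0$. Its trace vanishes, so the last eigenvalue is $-1$. Hence $W^4=W^2$ and $\nu=\sup_{m\ge0}\|W^m\|_\infty$ is finite.

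For $\Gamma=gW$, we have $\gamma=13g$. Given $\rho\in(0,\frac1{100}]$, the *resting plan* has $y_\tau=\rho b$ for $-1\le\tau\le N$. Its inputs are $u_\tau=-(1+g)\rho b$ for $\tau<N$ and $u_N=-\frac32\rho b$. It satisfies Assumption 3.

**Theorem 5.** *There are absolute constants $c_0,c_1,C_1,g_0>0$ such that the following holds for (5) with the above ingredients.*

*(a) Let $\Gamma=gW$ with $0<g\le g_0$ and $gL\ge C_1$. Start from the resting plan, and let*

$$0<\sqrt\Omega\le c_1\rho\,g^{-1}(\tfrac12-2g)^L.\tag{7}$$

*Then the scheme is always feasible, and for all $i$ and $t\ge0$,*

$$y^i_t\ge\frac g2\Big(\frac2{1-g}\Big)^{L-1}\sqrt\Omega.\tag{8}$$

*(b) For the network and initial plan in (a), the closed loop converges exponentially to zero if $\Omega=0$, and also if (2) is deleted.*

*(c) For any $M$ and $\Gamma$ with $\gamma L\le c_0$, there is $\bar\Omega>0$ such that $\xi_t\to0$ for all $\Omega\le\bar\Omega$ and every initial plan.*

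By (a), both $\sqrt\Omega$ and the exponential dependence on $L$ are necessary in Theorem 3. Moreover, take $g=C_1/L$ and equality in (7). As $L\to\infty$, the quantities $\gamma$, $\mu_i$ and $\Omega$ tend to zero, but the bound (8) tends to $c_1\rho e^{-3C_1}/4>0$.

For the proofs, we specialise the scheme to (5). Up to a constant, the local cost is

$$J=\sum_{k=0}^N(y_k^2+ru_k^2)+r(u_N^2+y_N^2)+2y_L^2.\tag{9}$$

If $\Omega>0$, we divide all signals by $\sqrt\Omega$. Let $s=d-e$ be the optimiser's step away from the candidate. Then $e_0=s_0=0$ and

$$e_k(t)=2e_{k-1}(t)+\Gamma d_k(t-1),\qquad s_k(t)=2s_{k-1}(t)+v_{k-1}(t),\tag{10}$$

$$y_L(t)=(\tfrac12I+\Gamma)y_L(t-1)+2d_N(t)+v_N(t).\tag{11}$$

The constraints (2) read, entrywise and for $k\in\mathbb I_{[1,N]}$,

$$|s_k-2s_{k-1}|\le1,\qquad(e_k+s_k)^2\le e_k^2+1,\qquad v_N^2\le\tfrac94e_N^2+1.\tag{12}$$

### 5.2 Persistent offset

The idea is as follows. While its plan is positive, each subsystem lowers its first outputs as far as allowed. Since $W\mathbf1>0$, this makes $e_k$ negative early in the horizon, where (12) then blocks any substantial correction of the unstable mode. Since $W^m\mathbf1<0$ for $m\ge2$, the same steps raise the end of the horizon by an exponentially larger amount. The plans therefore stay positive.

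*Proof of Theorem 5(a).* We omit (1) and verify it at the end. Define

$$\lambda=\frac2{1-g},\quad A=g\lambda^N,\quad Z=4\nu g(\tfrac12-2g)^{-N},\quad Y=\frac\rho{\sqrt\Omega},$$

$$\alpha=\tfrac12+g,\quad h_\tau=Y\alpha^{(\tau-N)_+}+A,\quad q=\lceil2\log_2(1/g)\rceil,\quad\varphi_k=(1-2^k\sqrt g)_+.$$

All norms in this proof are maximum norms. The symbol $o(\cdot)$ refers to $g_0,c_1\to0$ and $C_1\to\infty$, uniformly in all other parameters and indices. The hypotheses give

$$A\le Z=o(Y),\quad L=o(A),\quad(1-g)^N=o(1),\quad qg=o(1),\quad q\le N.$$

We prove by induction on $t$ that the optimiser satisfies

$$-1-g^22^{k+1}\le s^i_k(t)\le-\varphi_k,\qquad k\in\mathbb I_{[1,N]}.\tag{13}$$

Assume (13) at all times before $t$. At those times,

$$\|2^{-k}(s_k+\mathbf1)\|\le\delta_k:=\min(2^{-k},\sqrt g)+2g^2.$$

Both $\sum_{k\ge1}(1-g)^{k-1}\delta_k$ and $\sum_{k\le q}\delta_k$ are $o(1)$.

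*Step 1: the candidate.* Iterating (10) yields

$$2^{-k}e_k(t)=\sum_{m=1}^tW^m\sum_{j=1}^k\pi_m(k-j)\,2^{-j}s_j(t-m),\tag{14}$$

where

$$\pi_m(l)=g^m\binom{l+m-1}{m-1},\qquad\sum_{m\ge1}\pi_m(l)=g(1-g)^{-l-1}.$$

In particular, $\|e_k(t)\|\le2\nu g\lambda^k$. Hence

$$\|e_k(t)\|\le2^k\sqrt g\qquad\text{for }k\le q.\tag{15}$$

For $k=q$ and $t\ge1$, the term $m=1$ in (14) is $-ga+o(g)$. The other terms have total norm at most $2\nu g((1-g)^{-q}-1)=o(g)$. Together with $e(0)=0$, this gives

$$e_q(t)\le0.\tag{16}$$

For general $k$, replace $s_j$ by $-\mathbf1$ in (14). This changes $e_k$ by at most

$$\nu g\lambda^k\sum_j(1-g)^{j-1}\delta_j=o(g\lambda^k).$$

Next, extend the sum over $m$ to infinity. This changes $e_k$ by at most

$$2^k\nu\,4^{-t}\sum_{m\ge1}4^m\pi_m(N-1)=2^{k-N}Z4^{-t}.$$

By (6), the resulting value of $e_k$ is exactly

$$\frac{g(\lambda^k-1)}{1+g}\,b-g(2^k-1)(a+b).$$

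Since $g\lambda^k\le2^{k-N}A$ and $g2^k=2^{k-N}(1-g)^NA$, we conclude that

$$\|e_k(t)-g\lambda^kb\|\le2^{k-N}\big(o(A)+Z4^{-t}\big).\tag{17}$$

*Step 2: feasible corrections are small.* Consider any point satisfying (12) at time $t$. By (16) and the second constraint, $s^i_q\ge-1$. The first constraint propagates this backwards to $s^i_k\ge-1$ for $k\le q$. It propagates forwards to $s^i_k\ge1-2^{k-q+1}$ for $k\ge q$.

As $2^{-q}\le g^2$, the lower bound in (13) holds at every feasible point. Combining it with $d^i_k\le|e^i_k|+1$ and (17) gives

$$\|d_k(t)-g\lambda^kb\|\le1+2^{k-N}\big(o(A)+Z4^{-t}\big).\tag{18}$$

Estimates (17) and (18) also hold at all earlier times, by the same argument.

*Step 3: all feasible plans are positive.* By (12), (17) and (18), at each time $t'\le t$ we can write $2d_N+v_N=f+f'$ with

$$\tfrac12Ab\le f\le\tfrac72Ab,\qquad\|f'\|\le o(A)+4Z4^{-t'}.$$

The binomial formula gives

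$$\|(\tfrac12I+gW)^j\|\le\nu\alpha^j,\qquad\|(\tfrac12I+gW)^j-2^{-j}I\|\le\nu(\alpha^j-2^{-j}).$$

The last bounds sum to $O(g)$ over $j$, and $\sum_{j\le t'}\alpha^j4^{j-t'}\le2\alpha^{t'}$. Solving (11) from $y_L(-1)=Yb$ therefore yields

$$y_L(t')=Y\alpha^{t'+1}b+\sum_{j=0}^{t'}2^{-j}f(t'-j)+o(h_{t'+L}).$$

Recall that $\mathbf1\le b\le2\cdot\mathbf1$ and $A=o(Y)$. Including the initial plan, we obtain for all $\tau\le t+L$ that

$$(1-o(1))h_\tau\le\bar y^i_\tau\le(14+o(1))h_\tau,\qquad|\bar u^i_\tau|\le\tfrac32\bar y^i_\tau.$$

Now use (3) with $\tau=t+k$. Every time $t-j$ occurring there is at least $(\tau-N)_+$. Hence the error terms in (18) sum to $o(h_\tau)$. The main terms are positive and sum to at most $4A$. The input revisions sum to at most $3A+o(h_\tau)$ in absolute value. Thus every feasible point satisfies

$$\tfrac12h_{t+k}\le y^i_k(t)\le19h_{t+k},\qquad|u^i_k(t)|\le25h_{t+k},\qquad k\in\mathbb I_{[0,L]}.\tag{19}$$

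*Step 4: the optimiser.* Fix a subsystem, and use $s_1,\dots,s_N$ and $v_N$ as its variables. By (9),

$$\tfrac12\frac{\partial J}{\partial s_k}=y_k+r(u_{k-1}-2u_k)\quad(k<N),\qquad\tfrac12\frac{\partial J}{\partial s_N}=(1+r)y_N+ru_{N-1}+4y_L.$$

By (19) and $h_{\tau-1}\le2h_\tau$, each expression is at least $(\frac12-100r)h_{t+k}>0$ on the whole feasible set.

The sequence $s_0=0$, $s_k=-\varphi_k$ is feasible. Indeed, $\varphi_1\le1$ and $|\varphi_{k+1}-2\varphi_k|\le1$. If $\varphi_k>0$, then $k\le q$, and (15) gives $|e_k|+\varphi_k\le1$. If $\varphi_k=0$, the output constraint is trivial.

The set of $s$ defined by (12) is convex and closed under entrywise minima, a classical property of such inequalities (cf. Cottle and Veinott, 1972). If the optimiser had $s_k>-\varphi_k$ for some $k$, moving to $\min(s,-\varphi)$ would strictly reduce $J$. This proves (13) and closes the induction.

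In the original units, (19) bounds all plan entries by $26\rho\le0.26$. Hence $\|\xi^i_L\|_{P_i}^2\le(2+3r)\,0.26^2<\frac12$, and (1) holds. By strict convexity, these plans are the unique optimisers of the full problems. Finally, (19) with $k=0$ gives (8). ∎

*Proof of Theorem 5(b).* For $\Omega=0$, all revisions vanish and $\xi_L(t+1)=F\xi_L(t)$, as in the proof of Theorem 3. The claim follows from (3).

Now delete (2), and first also (1). In the variables $y_1,\dots,y_L$, the optimality conditions for (9) are

$$y_k=r(2u_k-u_{k-1})\ \ (k<N),\qquad(1+r)y_N=r(4u_N-u_{N-1}),\qquad y_L=-ru_N.$$

Let $m(t)=\max_{1\le k\le L}\|y_k(t)\|_\infty$. The dynamics give $|u^i_k(t)|\le3(m(t)+m(t-1))$. Thus $m(t)\le15r(m(t)+m(t-1))$, so $m(t)\le m(t-1)/50$. Since $m(-1)=2\rho$, constraint (1) holds throughout. ∎

### 5.3 Convergence below the threshold

The usual candidate lets the unstable mode amplify the neighbours' revisions. We replace it by one that cancels them as far as (2) permits.

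*Proof of Theorem 5(c).* The case $\Omega=0$ follows from Theorem 3. Let $\Omega>0$ be small. By Theorems 2 and 3, there is $t_0\ge1$ such that, for $t\ge t_0$, all points satisfying (2) have entries $O(\sqrt\Omega)$. They therefore satisfy (1). We normalise as in (12) and assume $\gamma L\le\frac1{14}$.

*Step 1: a comparison plan.* Fix $i$ and $t$. Let $f_k=(\Gamma d_k(t-1))^i$, and let $\sigma_k$ be its projection onto $[-1,1]$. For $k\in\mathbb I_{[0,N]}$, put

$$\beta=\sum_{j=1}^N2^{-j}|f_j-\sigma_j|,\qquad d_k^\pm=\sum_{j=1}^k2^{k-j}(f_j-\sigma_j)\pm2^k\beta,$$

and $\tilde d_k=\operatorname{median}(d_k^-,e_k,d_k^+)$. Since $d_k^-\le0\le d_k^+$, we have $\tilde d_0=0$ and $|\tilde d_k|\le\min(|e_k|,2^{k+1}\beta)$. Furthermore,

$$2\tilde d_{k-1}+f_k=\operatorname{median}(d_k^-+\sigma_k,\ e_k,\ d_k^++\sigma_k).$$

Hence the input revision $\tilde v_{k-1}=\tilde d_k-2\tilde d_{k-1}-f_k$ satisfies $|\tilde v_{k-1}|\le|\sigma_k|=\min(1,|f_k|)$. With $\tilde v_N=0$, these revisions satisfy (12).

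*Step 2: its size.* Write $\|z\|_T^2=\sum_{t=0}^T\|z(t)\|^2$, and let

$$\mathcal R^2=\sum_{k=0}^N(\|d_k\|_T^2+\|v_k\|_T^2),\qquad\mathcal B=\|y_L(\cdot-1)\|_T.$$

The spectral norm of $|\Gamma|$ is at most $\gamma$. For $z_k=(|d_k|-2\cdot\mathbf1)_+$, (10) and (12) imply

$$2z_{k-1}(t)\le z_k(t)+|\Gamma|z_k(t-1).$$

Thus $\|z_k\|_T\le(\frac{1+\gamma}2)^{N-k}\mathcal R$. After stacking over $i$, we also have $|f_k-\sigma_k|\le|\Gamma|z_k(t-1)$. Consequently, $2^N\|\beta\|_T\le\gamma L(1+\gamma)^L\mathcal R\le3\gamma L\mathcal R$, and

$$\|\tilde d_k\|_T\le6\gamma L\,2^{k-N}\mathcal R,\qquad\sum_k\|\tilde v_k\|_T^2\le\gamma^2\mathcal R^2.\tag{20}$$

The analogue of $\mathcal R$ for $(\tilde v,\tilde d)$ is therefore at most $7\gamma L\mathcal R$.

*Step 3: summation.* Let $V(t)$, $\tilde V(t)$ and $V^0(t)$ be the sums of (9) over $i$ for the optimal revisions, the comparison revisions and zero revisions, respectively. In each case, $y_L$ is given by (11). Since $u_L=-\frac32y_L$, we have for $t\ge1$ that

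$$V^0(t)-V(t-1)\le\big(2(\tfrac12+\gamma)^2-1+\tfrac{11}2r\big)\|y_L(t-1)\|^2\le-\tfrac14\|y_L(t-1)\|^2.\tag{21}$$

For $t\ge t_0$, optimality for a convex quadratic programme gives

$$\tilde V(t)-V(t)\ge r\sum_k\big(\|d_k-\tilde d_k\|^2+\|v_k-\tilde v_k\|^2\big).\tag{22}$$

Below, $O(1)$ is independent of $T$. By (3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|y_{k+1}(\cdot-1)\|_T&\le\mathcal B+\sqrt{N-k}\,\mathcal R+O(1),\\ \|u_{k+1}(\cdot-1)\|_T&\le\tfrac32\mathcal B+\sqrt L\,\mathcal R+O(1).\end{aligned}$$

We expand the squares in $\tilde V-V^0$ and use (20). For the output terms, $\sum_k2^{k-N}(1+\sqrt{N-k})$ is bounded by an absolute constant. For the input terms, $\sum_k\|\tilde v_k\|_T\le\gamma\sqrt L\,\mathcal R$. Hence, with an absolute constant $C$,

$$\sum_{t=t_0}^T\big(\tilde V(t)-V^0(t)\big)\le C\gamma L\,\mathcal R\,(\mathcal B+\mathcal R+O(1)).$$

Summing (21) and (22), and using $V(T)\ge0$, we obtain

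$$r(1-7\gamma L)^2\mathcal R^2+\tfrac14\mathcal B^2\le C\gamma L\,\mathcal R\,(\mathcal B+\mathcal R+O(1))+O(1).$$

If $c_0$ is small enough, $\mathcal R$ and $\mathcal B$ are therefore bounded in $T$. Thus all revisions and $y_L(t)$ tend to zero, and (3) gives $\xi_t\to0$. ∎

**Remark 6.** For $g=C_1/L$, the bound (8) is optimal up to a constant factor. Indeed, (10) and $|d_k|\le|e_k|+1$ give $\|e_k\|_\infty\le\gamma(2/(1-\gamma))^k$ along any feasible run of (5). By (11) and (3), in the original units,

$$\limsup_{t\to\infty}\|y_t\|_\infty=O\Big(\gamma\big(\tfrac2{1-\gamma}\big)^L+L\Big)\sqrt\Omega.$$

**Remark 7.** The run in Theorem 5(a) also meets the two further hypotheses of Köhler et al. (2022). The deviation bound holds by Theorem 2. The optimal cost is at most $O(L)\|\xi_t\|^2$ by (19). Their stability theorem is not contradicted, but its conclusion cannot be strengthened to asymptotic stability.

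## 6. Conclusion

We have proved the conjectured deviation bound for strictly proper subsystems and shown that it can fail with feedthrough. For linear terminal controllers, the resulting ultimate bound $e^{O(L)}\sqrt\Omega$ is optimal in the worst case, up to the base of the exponential. In the example, the offset is caused by the consistency constraints and occurs under arbitrarily weak coupling. For the class (5) with the stated ingredients, the coupling that guarantees convergence is of order $1/L$. Whether this order is also sufficient for higher-order subsystems remains open.
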